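# The Trade-off between Matrix Order and Accuracy in Conic Relaxations of Quadratic Assignment and Semi-assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a conic relaxation of a combinatorial quadratic optimization problem must be to reach a prescribed accuracy. The problem has $m$ groups of $q$ binary variables, with exactly one variable equal to 1 in each group. The cost matrix is arbitrary, and the feasible region of the relaxation must not depend on it. The error $\delta$ is measured relative to the sum, over all pairs of groups, of the largest absolute cost. Suppose that $q$ is sufficiently large and $\max\{1/\ln q,\,400/m^2\}\le\delta\le1$. For the quadratic assignment and semi-assignment problems with $N$ feasible solutions, we prove that the least matrix order of a semidefinite relaxation with error $\delta$ is $N^{1-\Theta(\sqrt\delta)}$. A linear relaxation attains this rate. For doubly nonnegative relaxations the least order is $N^{1/2-\Theta(\sqrt\delta)}$. We also prove that, for semi-assignment problems with sufficiently large groups, the worst-case error of Lasserre's relaxation of level $t$ $(2\le t<m)$ is $\Theta((1-t/m)^2)$.

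**Key words.** Quadratic assignment problem, semidefinite relaxations, doubly nonnegative relaxations, approximate extended formulations, sums of squares.

**AMS Classification.** 90C20, 90C22, 90C27, 68Q17.

## 1 Introduction

We consider quadratic optimization problems (QOPs) in a vector $x=[x^1;\dots;x^m]$, consisting of $m$ groups $x^i\in\mathbb R^q$ $(q\ge2)$, under the combinatorial condition

(G) each group $x^i$ has one element equal to 1, and its other elements are 0.

Such an $x$ is identified with the list $a\in[q]^m$ of the positions of its ones, where $[q]=\{1,\dots,q\}$. Further constraints select a nonempty set $X\subset[q]^m$. For a symmetric matrix $Q$ with $q\times q$ blocks $Q^{ii'}$, the problem is

$$\zeta^*(Q)=\min\{f_Q(a):a\in X\},\qquad f_Q(a)=x^TQx=\sum_{i,i'=1}^mQ^{ii'}_{a_ia_{i'}}.\tag{1}$$

The case $X=[q]^m$ is the quadratic semi-assignment problem. If $m=q$ and $X$ is the set of permutations, (1) is the quadratic assignment problem (QAP) with general costs.

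Ito, Kim, Kojima, Takeda and Toh [10] compared the semidefinite programming (SDP), doubly nonnegative (DNN) and completely positive (CPP) relaxations that arise from several representations of such conditions. They showed that many of these relaxations give the same bound although their sizes differ. The CPP relaxation of order $mq+1$ is exact for both problems above by Burer's theorem [4], but it is intractable. This raises a question about all representations at once: what accuracy can an SDP or DNN relaxation of a given order achieve?

Lower bounds valid for all representations come from the theory of extended formulations. Fiorini et al. [7] proved exponential bounds for exact linear programming (LP) formulations. Lee, Raghavendra and Steurer [15] proved superpolynomial bounds for exact and approximate SDP formulations. For constant-factor approximation of constraint satisfaction problems in $n$ binary variables, the SDP bound was raised to $\exp(\Omega(n/\log^2n))$ by Kothari and Lin [11], and to $\exp(\Omega(n))$ by Pelleriti and Pokutta [17]. See also [16] for perfect matchings. These SDP bounds amount to at most a small power of the number of feasible solutions. Kwan, Sauermann and Zhao [13] obtained a bound close to the number of vertices for exact LP formulations of specially constructed low-dimensional polytopes.

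The purpose of this paper is to determine how much a relaxation with a *positive* error can save over enumeration. We measure errors against the weight

$$w(Q)=\sum_{i,i'=1}^m\|Q^{ii'}\|_{\max},$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. For a QAP given by flows and distances, $w(Q)$ is the total flow times the largest distance. A relaxation has error at most $\delta$ if its bound is at least $\zeta^*(Q)-\delta w(Q)$ for every $Q$. Its feasible region must be independent of $Q$, and is otherwise arbitrary.

Our main result, Theorem 5.2, is summarized in Table 1. Both bounds depend on the error through $\sqrt\delta$. Thus, up to the constant in front of $\sqrt\delta$, the SDP cone gives no advantage over linear inequalities.

**Table 1.** The least order of a relaxation with error at most $\delta$ for the QAP and the semi-assignment problem. Here $N=|X|$, $C$ is an absolute constant, $q$ is sufficiently large, and $\max\{1/\ln q,400/m^2\}\le\delta\le1$.

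| Cone | Lower bound | Upper bound |
|---|---|---|
| LP, SDP | $N^{1-C\sqrt\delta}$ | $N^{1-\sqrt\delta/2}$ |
| DNN | $N^{1/2-C\sqrt\delta/2}$ | $4N^{1/2-\sqrt\delta/4}$ |
| CPP | | $mq+1$, by [4] |

The lower bound follows the plan of [15]: a small SDP relaxation yields approximate sums of squares of low degree, and a linear functional excludes them. Two obstacles have to be removed.

(I) The conversions in [11, 15] lose a constant factor in the exponent. We give a conversion that preserves the exponent of $q$, using the matrix entropy inequality of Chen and Tropp [5].

(II) We need a quadratic function that keeps a gap of order $\varepsilon^2$ against squares of degree $(1-\varepsilon)m$. For $q=2$ and small $\varepsilon$ there is none, since degree $\lceil m/2\rceil$ is exact [6]; see also [18]. We construct one for larger groups from the parity systems of Grigoriev [9] and Schoenebeck [19].

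As in [12], we compose a hard function with lookup tables. The construction in (II) uses classical additive secret sharing. It also gives up part of the gap to add noise, as is done for a different purpose in [11, 17].

Section 2 defines the relaxations and states the known results that we use. Sections 3 and 4 deal with (I) and (II), respectively. The trade-off is proved in Section 5. Section 6 applies the results to the QAP, Lasserre's hierarchy and maximum satisfiability, and Section 7 discusses the cases that remain open.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathbb S^k$ be the space of real symmetric matrices of order $k$, with $A\bullet B=\operatorname{tr}(AB)$. We write $\mathbb S^k_+$ for the positive semidefinite cone, $\mathbb D^k$ for its entrywise nonnegative members, and $\mathbb L^k$ for its diagonal members. Let $\mathbb T$ be the complex unit circle. For $\omega\in\mathbb T^d$ and $s\in\mathbb Z^d$, put $\omega^s=\prod_l\omega_l^{s_l}$. Distances in $\mathbb T^d\subset\mathbb C^d$ are Euclidean, and integrals over $\mathbb T^d$ use the uniform probability measure.

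Let $P$ be a function on a product of finite sets, with values in a real or complex Hilbert space. Put $\|P\|_\infty=\max_z\|P(z)\|$. We say that $P$ has *degree at most* $t$ if it is a sum of functions that each depend on at most $t$ coordinates.

Fix an element, denoted by 0, in each factor. Let $z_{I}$ be $z$ with the coordinates outside $I$ replaced by 0. Inclusion–exclusion gives

$$P=\sum_IP_I,\qquad P_I(z)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}P(z_{I'}).\tag{2}$$

The mixed difference $P_I$ depends only on the coordinates in $I$, and vanishes if one of them is 0. Moreover $\|P_I\|_\infty\le2^{|I|}\|P\|_\infty$, and $P_I=0$ if $|I|$ exceeds the degree of $P$.

### 2.2 Conic relaxations, their order and their error

Let $\mathbb K^k\in\{\mathbb L^k,\mathbb S^k_+,\mathbb D^k\}$. A *relaxation of order $k$* of (1) consists of

- a feasible region $\mathcal F$, the intersection of $\mathbb K^k$ with an affine subspace;
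- a point $W_a\in\mathcal F$ for each $a\in X$;
- for each $Q$, an affine function $\ell_Q$ with $\ell_Q(W_a)=f_Q(a)$ for all $a\in X$.

Its bound is $\zeta(Q)=\inf_{\mathcal F}\ell_Q$. It has *error at most* $\delta$ if

$$\zeta(Q)\ge\zeta^*(Q)-\delta\,w(Q)\tag{3}$$

for every $Q$. Let $k_{\rm LP}(\delta)$, $k_{\rm SDP}(\delta)$ and $k_{\rm DNN}(\delta)$ be the least orders for which this is possible with the three cones.

Linear equalities are not counted. Several matrix variables and scalar inequalities are placed along one diagonal. The definition therefore covers any representation of (G), auxiliary variables, valid inequalities, facial reduction and hierarchies, provided that they are chosen independently of $Q$.

Appending the off-diagonal entries of a DNN variable as blocks of order one gives an SDP variable of order $k(k+1)/2$. Hence

$$k_{\rm SDP}(\delta)\le k_{\rm LP}(\delta),\qquad k_{\rm SDP}(\delta)\le k_{\rm DNN}(\delta)^2.\tag{4}$$

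The next lemma is the standard factorization argument [7, 8].

**Lemma 2.1.** *For an SDP relaxation of order $k$, there are $B_a\in\mathbb S^{k+1}_+$ $(a\in X)$ with the following property. For each affine function $\ell\ge0$ on $\mathcal F$, some $A\in\mathbb S_+^{k+1}$ satisfies $\ell(W_a)=A\bullet B_a$ for all $a\in X$.*

*Proof.* Restrict all matrices to the range of a member of $\mathcal F$ of maximum rank. Then $\mathcal F$ has a positive definite member. By strong duality, $\ell(W)=A'\bullet W+\mu$ on $\mathcal F$ for some $A'\succeq O$ and $\mu\ge0$. Take $A=\operatorname{Diag}(A',\mu)$ and $B_a=\operatorname{Diag}(W_a,1)$, padded with zeros. □

### 2.3 Three known results

**Lemma 2.2** (Ando [1]). *If $U,V\in\mathbb S^k_+$ and $0<\theta\le1$, then $\|U^\theta-V^\theta\|\le\|\,|U-V|^\theta\|$ in every unitarily invariant norm.*

For $1<p\le2$ and a random matrix $Z\in\mathbb S^k_+$ with finitely many values, let

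$$\operatorname{Ent}(Z)=\mathbb E\operatorname{tr}Z^p-\operatorname{tr}(\mathbb EZ)^p\ \ge0.$$

**Lemma 2.3** (Chen and Tropp [5]). *If $Z$ is a function of independent random variables $g_1,\dots,g_n$, and $\mathbb E_i$ averages over $g_i$ alone, then*

$$\operatorname{Ent}(Z)\le\sum_i\big(\mathbb E\operatorname{tr}Z^p-\mathbb E\operatorname{tr}(\mathbb E_iZ)^p\big).$$

For $n=2$, this rearranges to $\operatorname{Ent}(\mathbb E[Z\mid g_1])+\operatorname{Ent}(\mathbb E[Z\mid g_2])\le\operatorname{Ent}(Z)$. Splitting off one variable at a time, we obtain for every $n$

$$\sum_i\operatorname{Ent}(\mathbb E[Z\mid g_i])\le\operatorname{Ent}(Z)\le\mathbb E\operatorname{tr}Z^p.\tag{5}$$

The last result holds with high probability for random parity systems. A *character* of $\{0,1\}^n$ is a function $\xi\mapsto(-1)^{\sum_{l\in U}\xi_l}$ with $U\subset[n]$.

**Lemma 2.4** (Grigoriev [9], Schoenebeck [19]). *There are $\alpha_0\in(0,1]$ and an integer $D_0\ge3$ such that, for all sufficiently large $n$, some system*

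$$\sum_{l\in C_h}\xi_l\equiv b_h\pmod 2,\qquad|C_h|=3,\quad b_h\in\{0,1\}\quad(1\le h\le D_0n)$$

*has the following properties. Let $e_h(\xi)\in\{0,1\}$ indicate that $\xi\in\{0,1\}^n$ violates equation $h$.*

*(i) Every $\xi$ violates at least one third of the equations.*

*(ii) There is a linear functional $L$ on the real functions on $\{0,1\}^n$ such that $L(1)=1$, $L(e_h)=0$ for all $h$, $|L(\chi)|\le1$ for all characters $\chi$, and $L(P^2)\ge0$ for all $P$ of degree at most $\alpha_0n$.*

Here the usual pseudo-expectation is extended by zero to the characters of high degree.

## 3 From semidefinite factorizations to sums of squares

Let $\Sigma$ be a set of $\sigma$ elements. A *table* is a map $[q]\to\Sigma$, and expectations in this section are over uniformly random tables. Put

$$p=1+1/\log_2q\in(1,2],\qquad\lambda=q^{1/p}\ge q^{2-p}=q/2.$$

Let $e_*$ and $e_z$ $(z\in\Sigma)$ be the unit vectors of $\mathbb R^{1+\sigma}$, and put $v(z)=e_*+\lambda^{-1/2}e_z$.

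### 3.1 A single group

**Lemma 3.1.** *Let $A(g)\in\mathbb S^k_+$ be given for each table $g$. Then there are $\Gamma_a\in\mathbb S_+^{(1+\sigma)k}$ $(a\in[q])$ such that*

*(i) $(v(z)\otimes I)^T\,\Gamma_a\,(v(z)\otimes I)=\mathbb E[A(g)\mid g(a)=z]$ for all $a$ and $z$;*

*(ii) $\displaystyle\frac1q\sum_a\operatorname{tr}\Gamma_a^p\le\frac{(1+\sigma)^p}{p-1}\,\mathbb E\operatorname{tr}A(g)^p$.*

*Proof.* Let $\bar A=\mathbb EA(g)$, $A_{az}=\mathbb E[A(g)\mid g(a)=z]$ and $E_{az}=A_{az}^{1/2}-\bar A^{1/2}$. Let $R_a$ be the block row formed by $\bar A^{1/2}$ and the matrices $\lambda^{1/2}E_{az}$ $(z\in\Sigma)$. Put $\Gamma_a=R_a^TR_a$. Since $R_a(v(z)\otimes I)=A_{az}^{1/2}$, assertion (i) holds.

For (ii), we use the scalar inequality

$$(p-1)(x^{p/2}-y^{p/2})^2\le x^p-y^p-py^{p-1}(x-y)\qquad(x,y\ge0).\tag{6}$$

It is clear for $y=0$. For $y=1$ it reads $px\le(2-p)x^p+2(p-1)x^{p/2}$, which is a weighted arithmetic–geometric mean inequality. The other cases follow by homogeneity.

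Apply Lemma 2.2 with $\theta=1/p$ and the Schatten $2p$-norm to $A_{az}^{p/2}$ and $\bar A^{p/2}$. This gives the first inequality in

$$\operatorname{tr}(E_{az}^2)^p\le\operatorname{tr}\big(A_{az}^{p/2}-\bar A^{p/2}\big)^2\le\frac{\operatorname{tr}\big[A_{az}^p-\bar A^p-p\bar A^{p-1}(A_{az}-\bar A)\big]}{p-1}.$$

For the second, apply (6) to each pair of eigenvalues of $A_{az}$ and $\bar A$. Then multiply by the squared inner product of the corresponding orthonormal eigenvectors, and sum.

The average of the last numerator over $z$ is $\operatorname{Ent}(\mathbb E[A\mid g(a)])$. The entries $g(a)$ are independent, so (5) yields

$$\sum_{a,z}\operatorname{tr}(E_{az}^2)^p\le\frac{\sigma}{p-1}\,\mathbb E\operatorname{tr}A^p.$$

The nonzero eigenvalues of $\Gamma_a$ are those of $R_aR_a^T=\bar A+\lambda\sum_zE_{az}^2$. By convexity of $Z\mapsto\operatorname{tr}Z^p$ and $\lambda^p=q$,

$$\frac1q\sum_a\operatorname{tr}\Gamma_a^p\le(1+\sigma)^{p-1}\Big(\operatorname{tr}\bar A^p+\sum_{a,z}\operatorname{tr}(E_{az}^2)^p\Big).$$

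Since $\operatorname{tr}\bar A^p\le\mathbb E\operatorname{tr}A^p$ and $p-1\le1$, assertion (ii) follows. □

### 3.2 All groups

The constant in Lemma 3.1 does not depend on $k$, so the lemma can be iterated. For a list of tables $g=(g_1,\dots,g_m)$ and $a\in[q]^m$, write $g(a)=(g_1(a_1),\dots,g_m(a_m))\in\Sigma^m$.

**Theorem 3.1.** *Let $H:\Sigma^m\to[0,1]$ and $1\le j\le m$. Suppose that $A_g,B_a\in\mathbb S^k_+$ satisfy*

$$H(g(a))=A_g\bullet B_a\qquad\text{for all }g\text{ and all }a\in X.$$

*Then there are vector-valued functions $P$ and $P'$ on $\Sigma^m$ such that $H=\|P\|^2$, $P'$ has degree at most $m-j$, and*

$$\|P-P'\|_\infty^2\le2m(16\sigma)^m(\log_2q)^{m+1}\,\frac{k\,q^{j-1}}{|X|}.$$

*Proof.* We may assume that $H$ is not identically zero.

(a) *Extension to $[q]^m$.* Identify $[q]$ with $\mathbb Z/q\mathbb Z$. A given point is missed by $n_1$ random translates of $X$ with probability at most $\exp(-n_1|X|/q^m)$. Hence at most $2m(\log_2q)q^m/|X|$ translates $X+b$ cover $[q]^m$.

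For $a\in X+b$ we have $H(g(a))=A_{g^b}\bullet B_{a-b}$, where $g^b_i=g_i(\cdot+b_i)$. Place the matrices $A_{g^b}$ along a diagonal. For each $a$, place $B_{a-b}$ in the block of one translate containing $a$, with zeros elsewhere. We obtain a factorization valid for all $a\in[q]^m$, again denoted by $A_g,B_a$, of order at most

$$k'=2m(\log_2q)\,kq^m/|X|.$$

(b) *Scaling* (cf. [3]). Restrict all matrices to the sum of the ranges of the $A_g$. Choose a matrix of maximum determinant in $\operatorname{conv}\{A_g\}$. It is positive definite. After a congruence of the $A_g$ and the inverse congruence of the $B_a$, we may assume that it is $I$.

First-order optimality gives $\operatorname{tr}(A_g-I)\le0$. Therefore $\operatorname{tr}A_g^p\le(\operatorname{tr}A_g)^p\le(k')^p$. Also $\operatorname{tr}B_a=I\bullet B_a\le1$, because $H\le1$.

(c) *Iteration.* Start with $\Gamma^{(0)}(g)=A_g$. Suppose that $\Gamma^{(i-1)}$ has been defined as a function of $g_i,\dots,g_m$. For each fixed $g_{i+1},\dots,g_m$, apply Lemma 3.1 in the variable $g_i$. Averaging (ii) over the fixed tables shows that, for some $a_i\in[q]$, the function $\Gamma^{(i)}=\Gamma_{a_i}$ satisfies

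$$\mathbb E\operatorname{tr}(\Gamma^{(i)})^p\le\frac{(1+\sigma)^p}{p-1}\,\mathbb E\operatorname{tr}(\Gamma^{(i-1)})^p.$$

After $m$ steps we have a point $a\in[q]^m$ and a constant matrix $\Gamma\succeq O$. The largest eigenvalue of $\Gamma$ is at most $k'(2\sigma\log_2q)^m$. Identity (i) is linear, so it is preserved by the later conditional expectations. Thus

$$V(z)^T\Gamma V(z)=\mathbb E[A_g\mid g(a)=z],\qquad V(z)=v(z_m)\otimes\dots\otimes v(z_1)\otimes I.$$

(d) *Truncation.* Put $P(z)=\Gamma^{1/2}V(z)B_a^{1/2}$, with the Frobenius norm. Then $\|P(z)\|^2=\mathbb E[H(g(a))\mid g(a)=z]=H(z)$.

Expand the product $V(z)$ into $2^m$ terms. A term that takes $\lambda^{-1/2}e_{z_i}$ from exactly $t$ factors depends on $t$ coordinates. Since $\operatorname{tr}B_a\le1$, its contribution to $P$ has squared norm at most

$$\lambda^{-t}k'(2\sigma\log_2q)^m\le q^{-t}k'(4\sigma\log_2q)^m.$$

Let $P'$ collect the terms with $t\le m-j$. Then $\|P-P'\|^2_\infty\le4^mq^{j-m-1}k'(4\sigma\log_2q)^m$, which is the asserted bound. □

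## 4 A convex objective function with a gap at high degree

We first construct a least squares problem in integer variables, and a signed measure that underestimates its minimum. Next we show that, after a small perturbation, the measure is almost nonnegative on squares of exponential sums. Finally we distribute the variables among the $m$ groups in such a way that functions of degree $m-j$ give rise to such sums.

### 4.1 A least squares problem in integer variables

Let $S=\{-2,\dots,2\}^d$. For a signed measure $\nu$ on $S$, write $\nu(f)=\sum_s\nu(\{s\})f(s)$.

**Lemma 4.1.** *There are $\alpha,\beta\in(0,1]$ and $d_0$ such that the following holds for each $d\ge d_0$. There exist a signed measure $\nu$ on $S$ and at most $d$ affine functions $y_h$ on $\mathbb Z^d$ such that*

*(i) the absolute values of the linear coefficients of $y_h$ sum to 5, and $|y_h(0)|\le1$;*

*(ii) $\Omega(s):=\sum_hy_h(s)^2\ge\beta d$ for all $s\in\mathbb Z^d$;*

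*(iii) $\nu(1)=1$ and $\nu(y_h)=\nu(y_h^2)=0$ for all $h$;*

*(iv) $\nu(\|R\|^2)\ge0$ for all $R$ of degree at most $\alpha d$;*

*(v) $|\nu(\omega^s)|\le1$ for all $\omega\in\mathbb T^d$, and $|\nu(f)|\le5^d\|f\|_\infty$ for all $f$ on $S$.*

*Proof.* Use Lemma 2.4 with $n=\lfloor d/(D_0+1)\rfloor$. Put $\beta=1/(2D_0+2)$ and $\alpha=\alpha_0\beta/3$, so that $n\ge\beta d$ for large $d$. Define

$$y_h(s)=\sum_{l\in C_h}s_l-2s_{n+h}-b_h\qquad(1\le h\le D_0n).$$

Then (i) holds. The integer $y_h(s)$ is odd whenever $(s_1,\dots,s_n)$ modulo 2 violates equation $h$. At least $n$ equations are violated, which proves (ii).

For $\xi\in\{0,1\}^n$ and signs $\epsilon_l,\epsilon'_h\in\{\pm1\}$, define $s=s(\xi,\epsilon,\epsilon')$ by

$$s_l=\epsilon_l\xi_l\quad(l\le n),\qquad s_{n+h}=\tfrac12\Big(\sum_{l\in C_h}s_l-b_h-\epsilon'_he_h(\xi)\Big),$$

with all remaining coordinates 0. The expression in parentheses is even and lies in $[-5,4]$, so $s\in S$. Also $y_h(s)=\epsilon_h'e_h(\xi)$. With independent uniform signs, put

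$$\nu(f)=L\big(\xi\mapsto\mathbb E_{\epsilon,\epsilon'}f(s(\xi,\epsilon,\epsilon'))\big).$$

Assertion (iii) follows from $L(1)=1$, the symmetry of the signs and $L(e_h)=0$.

For fixed signs, each coordinate of $s$ depends on at most three elements of $\xi$. A function of degree at most $\alpha d$ in $s$ thus has degree at most $\alpha_0n$ in $\xi$. Applying Lemma 2.4 to the real and imaginary parts of its components gives (iv).

For (v), write $\omega^s=\exp(\mathrm i\,\theta^Ts)$ with $\theta\in\mathbb R^d$. The number $\theta^Ts$ is a real affine function of the quantities $\epsilon_l\xi_l$ and $\epsilon_h'e_h(\xi)$. Up to a constant of modulus one, the average of $\omega^s$ over the signs is therefore a product of factors

$$\cos(\phi u)=\cos^2(\phi/2)+\sin^2(\phi/2)(-1)^u,$$

where $\phi\in\mathbb R$ and $u$ is one of the $\xi_l$ or $e_h(\xi)$. Each $(-1)^u$ is a character up to sign. Hence the product is a convex combination of signed characters, and $|\nu(\omega^s)|\le1$. Fourier inversion gives $|\nu(\{s\})|\le1$ at each of the $5^d$ points of $S$. □

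### 4.2 Positivity on exponential sums

Let $\rho=\beta/50$. Let $t\in\{0,1\}^d$ have independent elements, each equal to 1 with probability $\rho$. For functions on $S_+=\{-2,\dots,3\}^d$, define

$$\nu_+(f)=\mathbb E_t\,\nu\big(f(\cdot+t)\big).$$

By Lemma 4.1 (i), (iii) and the Cauchy–Schwarz inequality, $\nu_+(y_h^2)=\mathbb E_t(y_h(t)-y_h(0))^2\le25\rho$. Consequently,

$$\nu_+(1)=1,\qquad\nu_+(\Omega)\le\beta d/2,\qquad|\nu_+(f)|\le5^d\|f\|_\infty.\tag{7}$$

The next lemma places no restriction on the degree or on the frequencies.

**Lemma 4.2.** *There is an absolute constant $\gamma>0$ such that every finite sum $P(s)=\sum_\omega c_\omega\omega^s$, with $\omega\in\mathbb T^d$ and coefficients in a complex Hilbert space, satisfies*

$$\nu_+(\|P\|^2)\ge-5e^{-\gamma d}\Big(\sum_\omega\|c_\omega\|\Big)^2.$$

*Proof.* Let $\Lambda=(20e)^{1/\alpha}$ and $\gamma=\rho/(64\Lambda^2)$. Call two frequencies *near* if their distance is at most $\sqrt d/(2\Lambda)$, and *far* otherwise.

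(a) Suppose that $\omega$ is near $(1,\dots,1)$. Expand $\omega^s=\sum_{U\subset[d]}\prod_{l\in U}(\omega_l^{s_l}-1)$. On $S$ we have $|\omega_l^{s_l}-1|\le2|\omega_l-1|$. Thus the terms with $|U|>\alpha d$ have total modulus at most

$$\Lambda^{-\alpha d}\prod_l\big(1+2\Lambda|\omega_l-1|\big)\le\Lambda^{-\alpha d}e^{d}=20^{-d}.$$

(b) We claim that, with $M=\sum_\omega\|c_\omega\|$,

$$\nu(\|P\|^2)\ge-3\cdot4^{-d}M^2-2\sum_{\omega,\omega'\text{ far}}\|c_\omega\|\,\|c_{\omega'}\|,\tag{8}$$

where the sum is over ordered pairs. Let $M(\omega)$ be the sum of $\|c_{\omega'}\|$ over the $\omega'$ far from $\omega$. The sum in (8) equals $\sum_\omega\|c_\omega\|M(\omega)$. It is therefore at least $M\cdot M(\omega_*)$ for some frequency $\omega_*$.

Let $P_0$ consist of the terms of $P$ near $\omega_*$. By (a), $\omega_*^{-s}P_0(s)$ is within $20^{-d}M$ of a function of degree at most $\alpha d$ on $S$. Lemma 4.1 (iv) and (v) give

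$$\nu(\|P_0\|^2)\ge-3\cdot5^d\,20^{-d}M^2.$$

The function $\|P\|^2-\|P_0\|^2$ is an exponential sum whose coefficients have total modulus at most $2M\cdot M(\omega_*)$. Lemma 4.1 (v) now yields (8).

(c) Let $\varphi(u)=\sqrt{1-\rho}+\sqrt\rho\,u$ for $u\in\mathbb T$, and $\Phi(\theta)=\prod_l\varphi(\theta_l)$. By Parseval's identity in $t$,

$$\mathbb E_t\|P(s+t)\|^2=\int_{\mathbb T^d}\Big\|\sum_\omega\Phi(\theta\omega)\,c_\omega\,\omega^s\Big\|^2d\theta,\tag{9}$$

where $\theta\omega$ is the elementwise product.

We have $\int|\varphi|^2=1$ and $|\varphi(u)|^2=1+2\sqrt{\rho(1-\rho)}\operatorname{Re}u\le2$. Hence, for $u_1,u_2\in\mathbb T$,

$$\int\big(|\varphi(uu_1)|-|\varphi(uu_2)|\big)^2du\ge\frac18\int\big(|\varphi(uu_1)|^2-|\varphi(uu_2)|^2\big)^2du=\frac{\rho(1-\rho)}4|u_1-u_2|^2.$$

Since $\rho\le1/2$, it follows that $\int|\varphi(uu_1)\varphi(uu_2)|\,du\le1-\rho|u_1-u_2|^2/16$. Taking the product over the coordinates gives

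$$\int|\Phi(\theta\omega)\Phi(\theta\omega')|\,d\theta\le\exp\big(-\rho\|\omega-\omega'\|^2/16\big).$$

This is at most 1 for all pairs, and at most $e^{-\gamma d}$ for far pairs. Apply (8) to the integrand of (9) and integrate over $\theta$. We obtain

$$\nu_+(\|P\|^2)\ge-(3\cdot4^{-d}+2e^{-\gamma d})M^2\ge-5e^{-\gamma d}M^2.\qquad\square$$

### 4.3 Distributing the variables among the groups

Each $s_l$ will be a sum of $O(m/j)$ shares held by the groups. Squaring these sums increases the weight by a factor $O((m/j)^2)$. This is the source of the square root in Table 1.

**Theorem 4.1.** *There are absolute constants $c_1\in(0,1]$ and $C_1>0$ with the following property. Let $1\le j\le m$ and $\Delta=c_1(j/m)^2$. Then there exist a set $\Sigma$ with $|\Sigma|\le e^{C_1m/j}$, a function $F$ on $\Sigma^m$, and a linear functional $\widetilde{\mathbb E}$ on the real functions on $\Sigma^m$ such that*

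*(i) $F(z)=\sum_h\big(\sum_{i=1}^my_{hi}(z_i)\big)^2$ for real functions $y_{hi}$ with $\sum_h\big(\sum_i\|y_{hi}\|_\infty\big)^2\le1$, and $\min F\ge\Delta$;*

*(ii) $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}F\le\min F-\Delta$, and $|\widetilde{\mathbb E}f|\le e^{C_1m}\|f\|_\infty$ for all $f$;*

*(iii) $\widetilde{\mathbb E}\|P\|^2\ge-(\Delta/16)\|P\|^2_\infty$ for all $P$ of degree at most $m-j$.*

*Proof.* (a) *Constants.* Choose $\kappa\in(0,1)$ and an integer $T\ge3$ such that $\eta=\sqrt{6/T}$ satisfies

$$(1+5\eta)\,11^\kappa\le e^{\gamma/4}.\tag{10}$$

Put $c_1=\beta\kappa^2/(2178\,T^2)$. Choose an integer $D\ge\max\{d_0,1\}$ such that

$$5\cdot9^me^{-\gamma Dm/2}\le c_1/(16m^2)\qquad\text{for all }m\ge1.\tag{11}$$

These constants are absolute. Let $d=Dm$ and $K=\lceil2m/(\kappa j)\rceil$. Then $3\le K\le3m/(\kappa j)$.

(b) *Shares and their owners.* For $l\in[d]$, introduce the shares

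$$z_{l0}\in\{-KT,\dots,KT\},\qquad z_{l\tau}\in\{0,\dots,T-1\}\quad(1\le\tau\le K).$$

Share $z_{l\tau}$ belongs to group $o_\tau(l)$, where each map $o_\tau:[d]\to[m]$ takes every value $D$ times. The shares of group $i$ form a point $z_i$ of

$$\Sigma=\big(\{-KT,\dots,KT\}\times\{0,\dots,T-1\}^K\big)^D,$$

and $\ln|\Sigma|=O(K)=O(m/j)$.

Say that $l$ is *hidden from* $I\subset[m]$ if $o_\tau(l)\notin I$ for some $\tau\ge1$. We can choose the maps so that

$$\text{whenever }|I|\le m-j,\text{ all but at most }\kappa d\text{ indices are hidden from }I.\tag{12}$$

Indeed, choose them independently and uniformly. Fix $I$ and a set of more than $\kappa d$ indices. The probability that none of these indices is hidden is at most $(1-j/m)^{K\kappa d}\le e^{-2d}$. There are at most $2^{m+d}\le4^d<e^{2d}$ such choices.

(c) *The function and the functional.* Put

$$s_l(z)=\sum_{\tau=0}^Kz_{l\tau},\qquad F(z)=\frac{\Omega(s(z))}{121K^2T^2d}.$$

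The largest absolute values of the shares of one index sum to at most $2KT$. By Lemma 4.1 (i), $y_h(s(z))$ is therefore a sum of functions of the single groups whose maximum norms total at most $10KT+1\le11KT$. After scaling, this is the representation in (i). By Lemma 4.1 (ii),

$$\min F\ge2\Delta',\qquad\text{where}\quad\Delta'=\frac{\beta}{242K^2T^2}\ge\Delta.$$

For $s\in S_+$ and $u\in\mathbb Z^{d\times K}$, let $z(s,u)$ have the shares

$$z_{l\tau}=u_{l\tau}\quad(\tau\ge1),\qquad z_{l0}=s_l-\sum_{\tau\ge1}u_{l\tau}.$$

Let $\psi$ be $T^{-1/2}$ times the indicator of $\{0,\dots,T-1\}$, and let $\Psi(u)=\prod_{l,\tau}\psi(u_{l\tau})$. If $\Psi(u)\ne0$, then $z(s,u)\in\Sigma^m$. Define

$$\widetilde{\mathbb E}f=\nu_+\Big(s\mapsto\sum_u\Psi(u)^2f(z(s,u))\Big).$$

The shares $z(s,u)$ sum to $s$. Hence (7) gives $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}F\le\Delta'$ and $|\widetilde{\mathbb E}f|\le5^{Dm}\|f\|_\infty$. This proves (i) and (ii).

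(d) *Functions of degree at most $m-j$.* Let $P$ be such a function, with $\|P\|_\infty\le1$. Write $P=\sum_{|I|\le m-j}P_I$ as in (2), so that $\sum_I\|P_I\|_\infty\le3^m$. Extend $P_I$ to all integer shares as a function of the shares owned by $I$, with value zero if one of these is out of range. Define $G_I(s)$ as the finitely supported function

$$G_I(s):\ u\mapsto\Psi(u)P_I(z(s,u)).$$

With the $\ell^2$ norm in $u$, we have $\widetilde{\mathbb E}\|P\|^2=\nu_+(\|\sum_IG_I\|^2)$.

For each $l$ hidden from $I$, choose $\tau(l)\ge1$ with $o_{\tau(l)}(l)\notin I$. Let $\pi_I(s)\in\mathbb Z^{d\times K}$ have the entry $s_l$ at $(l,\tau(l))$ for these $l$, and zeros elsewhere. Consider the translate

$$R_I(s):\ u\mapsto G_I(s)(u+\pi_I(s))=\Psi(u+\pi_I(s))\;P_I\big(z(s,u+\pi_I(s))\big).$$

For hidden $l$, the translation moves $s_l$ from the share $z_{l0}$ to the share $z_{l\tau(l)}$, which $P_I$ does not read. Thus the second factor depends only on the coordinates of $s$ that are not hidden. The first factor depends only on the hidden ones, and it is a product over them.

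Expanding $R_I$ in $s$ by (2), we get

$$R_I(s)=\sum_{v\in S_+}R_{I,v}\prod_{l:\,v_l\ne0}\mathbf 1[s_l=v_l],$$

where $R_{I,v}$ is the mixed difference over the support of $v$, evaluated at $v$.

A difference in a hidden coordinate replaces one factor $\psi$ by $\psi(\cdot+v_l)-\psi$. This has $\ell^2$ norm at most $\eta$, since $|v_l|\le3$. A difference in any other coordinate at most doubles the bound on the second factor. Each $v_l$ has five nonzero values, so (10) and (12) give

$$\sum_{I,v}\|R_{I,v}\|\le\sum_I\|P_I\|_\infty(1+5\eta)^d\,11^{\kappa d}\le3^me^{\gamma d/4}.\tag{13}$$

(e) *Fourier transform in the shares.* For a finitely supported function $G$ of $u$, let $\widehat G(\theta)=\sum_uG(u)\theta^u$, where $\theta\in\mathbb T^{d\times K}$. Then

$$\sum_I\widehat{G_I(s)}(\theta)=\sum_{I,v}\widehat{R_{I,v}}(\theta)\;\theta^{\pi_I(s)}\prod_{l:\,v_l\ne0}\mathbf 1[s_l=v_l].\tag{14}$$

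Since $\pi_I$ is linear, $\theta^{\pi_I(s)}$ has the form $\omega^s$. On $S_+$, the indicator $\mathbf 1[s_l=v_l]$ is the average of $\omega_l^{s_l-v_l}$ over the sixth roots of unity $\omega_l$. For fixed $\theta$, (14) is therefore an exponential sum in $s$ whose coefficients have total norm at most $\sum_{I,v}\|\widehat{R_{I,v}}(\theta)\|$.

Parseval's identity, Lemma 4.2, Minkowski's inequality and (13) now give

$$\widetilde{\mathbb E}\|P\|^2\ge-5e^{-\gamma d}\int\Big(\sum_{I,v}\|\widehat{R_{I,v}}(\theta)\|\Big)^2d\theta\ge-5e^{-\gamma d}\Big(\sum_{I,v}\|R_{I,v}\|\Big)^2\ge-5\cdot9^me^{-\gamma d/2}.$$

By (11), the last expression is at least $-\Delta/16$. This proves (iii). □

For a list of tables $g$, let $y^g_h\in\mathbb R^{mq}$ have the element $y_{hi}(g_i(b))$ at position $b$ of group $i$. By Theorem 4.1 (i), the matrix $Q_g=\sum_hy^g_h(y_h^g)^T$ satisfies

$$Q_g\succeq O,\qquad w(Q_g)\le1,\qquad f_{Q_g}(a)=F(g(a)).\tag{15}$$

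## 5 The trade-off between order and error

### 5.1 A lower bound for every feasible set

**Theorem 5.1.** *There are absolute constants $c\in(0,1]$ and $C_2$ such that the following holds. Let $1\le j\le m$, $q\ge2$ and $\emptyset\ne X\subset[q]^m$. Every SDP relaxation of (1) with error at most $c(j/m)^2$ has order*

$$k\ \ge\ \frac{|X|}{q^{\,j-1}\,(\log_2q)^{m+1}\,e^{C_2m^2/j}}.$$

*This remains true if (3) is required only for positive semidefinite $Q$.*

*Proof.* Let $c=c_1/2$, and take $\Sigma$, $F$, $\widetilde{\mathbb E}$ and $\Delta$ from Theorem 4.1. By (3) and (15), the affine function $\ell_{Q_g}-\min F+\Delta/2$ is nonnegative on $\mathcal F$ for every $g$. Put

$$H=F-\min F+\Delta/2.$$

Then $0\le H\le1$ and $\widetilde{\mathbb E}H\le-\Delta/2$. By Lemma 2.1, Theorem 3.1 applies to $H$ with order $k+1$. Let $P$ and $P'$ be the resulting functions, and put $\mu=\|P-P'\|_\infty$.

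Suppose that $\mu\le\Delta e^{-C_1m}/16$. Then $\|P'\|_\infty\le2$, and $\|P'\|^2$ differs from $H$ by at most $3\mu$ at every point. Theorem 4.1 (ii) and (iii) give

$$\widetilde{\mathbb E}H\ge-\Delta/4-3\Delta/16>-\Delta/2,$$

a contradiction. Therefore

$$\frac{\Delta^2e^{-2C_1m}}{256}<\mu^2\le2m(16|\Sigma|)^m(\log_2q)^{m+1}\frac{(k+1)q^{j-1}}{|X|}.$$

The assertion follows from $k+1\le2k$, $\Delta\ge c_1/m^2$, $|\Sigma|^m\le e^{C_1m^2/j}$ and $m\le m^2/j$. □

### 5.2 A linear relaxation with the same rate

For $J\subset[m]$, let $w_J(Q)$ be the sum of $\|Q^{ii'}\|_{\max}$ over distinct $i,i'\in J$. For $m\ge2$, averaging over the sets of $j$ elements gives

$$\min_{|J|=j}w_J(Q)\le\frac{j(j-1)}{m(m-1)}\,w(Q)\le(j/m)^2w(Q).\tag{16}$$

We enumerate the groups outside $J$ and combine the cases by Balas' disjunctive formulation [2].

**Lemma 5.1.** *Let (1) be the semi-assignment problem or the QAP, and let $2\le j\le m$. Put $N_j=q^{m-j}$ in the first case and $N_j=m!/j!$ in the second. Then there is an LP relaxation with error at most $2(j/m)^2$, with all variables in $[0,1]$, and of order at most*

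$$\binom mj(1+jq)N_j+m^2q^2.$$

*Proof.* Use a nonnegative matrix variable $Y$ in place of $xx^T$, and require each of its blocks to have sum 1. Put $\ell_Q=Q\bullet Y$.

Fix $J$ with $|J|=j$. There are $N_j$ assignments $b$ to the groups outside $J$ that extend to $X$. The convex hull $\Pi_b$ of the completions of $b$ is a product of simplices or an assignment polytope. In both cases it is described by equalities in at most $jq$ nonnegative variables. Introduce $\lambda_b\ge0$ and $x_b\in\lambda_b\Pi_b$, with $\sum_b\lambda_b=1$.

Once $b$ is fixed, each block of $xx^T$ is an affine function of the completion, except for the blocks indexed by distinct $i,i'\in J$. Homogenize these affine functions, sum them over $b$, and equate the sums with the corresponding blocks of $Y$. Impose these constraints for every $J$. Each $a\in X$ gives a feasible point with $Y=xx^T$.

For each $J$, a feasible $Y$ agrees outside the exceptional blocks with a convex combination of matrices $xx^T$ of feasible solutions. In both matrices, each exceptional block is nonnegative with sum 1. Hence $Q\bullet Y\ge\zeta^*(Q)-2w_J(Q)$, and (16) completes the proof. □

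**Theorem 5.2.** *There are absolute constants $C$ and $q_0$ with the following property. Let (1) be the semi-assignment problem or the QAP, and let $N=|X|$. If $q\ge q_0$ and $\max\{1/\ln q,\,400/m^2\}\le\delta\le1$, then*

*(i) $N^{1-C\sqrt\delta}\le k_{\rm SDP}(\delta)\le k_{\rm LP}(\delta)\le N^{1-\sqrt\delta/2}$;*

*(ii) $N^{1/2-C\sqrt\delta/2}\le k_{\rm DNN}(\delta)\le4N^{1/2-\sqrt\delta/4}$.*

*Proof.* Put $u=m\sqrt\delta$. Then $20\le u\le m$ and $m\le u\sqrt{\ln q}$. For large $q_0$, we also have $q^{0.7m}\le(q/e)^m\le N\le q^m$.

*The lower bound in (i).* If $\delta>c$, the bound is trivial for $C\ge1/\sqrt c$. Otherwise, let $j=\lceil u/\sqrt c\,\rceil\le m$. Then $\delta\le c(j/m)^2$, and Theorem 5.1 gives

$$\ln\frac N{k_{\rm SDP}(\delta)}\le(j-1)\ln q+(m+1)\ln\log_2q+C_2\frac{m^2}j.$$

Since $m\le u\sqrt{\ln q}$, each of the three terms is $O(u\ln q)=O(\sqrt\delta\ln N)$.

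*The upper bound in (i).* Apply Lemma 5.1 with $j=\lfloor u/\sqrt2\rfloor\ge0.657u$. The error is at most $\delta$.

For large $q_0$, we have $N_j\le Nq^{-0.65u}$. This is immediate for the semi-assignment problem. For the QAP, $j\ge0.65q/\sqrt{\ln q}$, so that $j!\ge(j/e)^j\ge q^{0.99j}$.

For large $q_0$ we also have $4^m\le q^{0.05u}$, and $q\le q^{0.05u}$ because $u\ge20$. The order is therefore at most

$$4^mqN_j+4^mq^2\le Nq^{-0.55u}+q^{0.15u}\le2Nq^{-0.55u}\le Nq^{-u/2}\le N^{1-\sqrt\delta/2}.$$

*Assertion (ii).* The lower bound follows from (i) and (4). For the upper bound, let the LP above have $n_1$ variables, and put $k=\lceil\sqrt{2n_1}\,\rceil+1\le4\sqrt{n_1}$. Place the variables above the diagonal of a symmetric matrix of order $k$. Fix the unused off-diagonal entries at 0 and the diagonal entries at $k$. Every feasible point of the LP gives a diagonally dominant matrix. Hence the DNN constraint and the equalities of the LP describe the same feasible set. □

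## 6 Applications

### 6.1 The quadratic assignment problem

For the QAP with $r$ facilities, $m=q=r$ and $N=r!$. Theorem 5.2 can be read as a statement about the best accuracy available at a given order.

**Corollary 6.1.** *Fix $0<\varepsilon\le1/2$, and let $r$ be sufficiently large. For the QAP with general costs:*

*(i) some LP relaxation of order at most $(r!)^{1-\varepsilon}$ has error at most $4\varepsilon^2$;*

*(ii) no SDP relaxation of order at most $(r!)^{1-\varepsilon}$, and no DNN relaxation of order at most $(r!)^{(1-\varepsilon)/2}$, has error at most $\varepsilon^2/(4C^2)$.*

*Proof.* Apply Theorem 5.2 with $\delta=4\varepsilon^2$ and with $\delta=\varepsilon^2/(4C^2)$. □

The orders of the relaxations compared in [10] are $r^2$ and $r^2+1$. By Corollary 6.1, a positive constant error persists under every cost-independent change of representation, even when the order of the DNN variable is raised to $(r!)^{0.49}$.

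### 6.2 Lasserre's hierarchy

For $X=[q]^m$, the bound of level $t$ in Lasserre's hierarchy [14] is

$$\zeta_t(Q)=\sup\{\zeta:\ f_Q-\zeta=\|P\|^2\text{ on }X\text{ for some }P\text{ of degree at most }t\}.$$

For $q=2$ it is exact at $t=\lceil m/2\rceil$ [6]. Slot and Laurent [20] gave upper bounds on the error for general $q$, relative to $\|f_Q\|_\infty$. Relative to $w(Q)$ and for large groups, we determine the error up to absolute constants.

**Theorem 6.1.** *Let $1\le j\le m-2$ and $q\ge e^{C_1m/j}$. Then*

$$c\Big(\frac jm\Big)^2\le\sup_{Q\ne O}\frac{\zeta^*(Q)-\zeta_{m-j}(Q)}{w(Q)}\le8\Big(\frac jm\Big)^2.$$

*Proof.* For the lower bound, take $Q=Q_g$ with surjective tables. Then $\zeta^*(Q)=\min F\ge\Delta$. Suppose that $f_Q-\zeta=\|P\|^2$, where $\zeta\ge0$ and $P$ has degree at most $m-j$. Composing with right inverses of the tables gives such a representation of $F-\zeta$, with $\|P\|_\infty\le1$. By Theorem 4.1,

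$$\zeta\le\widetilde{\mathbb E}F+\Delta/16\le\min F-\Delta/2.$$

Negative values of $\zeta$ satisfy the last bound as well. Since $w(Q)\le1$, the lower bound follows.

For the upper bound, choose $J$ with $|J|=j+1$ and $w_J(Q)\le4(j/m)^2w(Q)$, using (16). Let $f_J$ be the part of $f_Q$ that comes from distinct $i,i'\in J$. Write $f_Q-f_J=\sum_{i\in J}f_i$, where $f_i$ depends only on $a_i$ and the coordinates outside $J$. Let $\bar f_i=\min_{a_i}f_i$, and put

$$\zeta=\min(f_Q-f_J)=\min\sum_{i\in J}\bar f_i\ \ge\ \zeta^*(Q)-w_J(Q).$$

Then

$$f_Q-\zeta+w_J(Q)=\sum_{i\in J}(f_i-\bar f_i)+\Big(\sum_{i\in J}\bar f_i-\zeta\Big)+\big(f_J+w_J(Q)\big).$$

The right side is a sum of nonnegative functions, each depending on at most $m-j$ coordinates. Each is the square of a function of the same coordinates. Hence $\zeta_{m-j}(Q)\ge\zeta^*(Q)-2w_J(Q)$. □

### 6.3 Maximum satisfiability

Relaxations of weighted maximum satisfiability are defined as in Section 2.2, with one feasible region for all instances on $n$ variables and with a supremum in place of the infimum. The bounds in [11, 17] have an unspecified small constant in the exponent. For wider clauses and a smaller, but still fixed, approximation factor, we obtain nearly the full exponent.

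**Corollary 6.2.** *For every $\varepsilon\in(0,1)$ there are an integer $h$ and $\delta>0$ such that the following holds for all sufficiently large $n$. Suppose that the bound of an SDP relaxation is at most $1+\delta$ times the optimum for all nonnegatively weighted instances with $n$ variables and at most $h$ literals per clause. Then its order is at least $2^{(1-\varepsilon)n}$.*

*Proof.* Let $q=2^b$, $h=2b$ and $m=\lfloor n/b\rfloor$. Encode each $a_i$ by $b$ variables, and fix the remaining variables.

Each pair of values of $a_i$ and $a_{i'}$ is forbidden by one clause of at most $h$ literals. Give this clause the weight $Q^{ii'}_{a_ia_{i'}}+\|Q^{ii'}\|_{\max}$. The violated weight is then $f_Q+w(Q)$, and the total weight is at most $2q^2w(Q)$. We thus obtain a relaxation of the semi-assignment problem with the same order and with error at most $2q^2\delta$.

Take $\delta=c\varepsilon^2/(8q^2)$ and $j=\lceil\varepsilon m/2\rceil$. By Theorem 5.1, the order is at least

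$$2^{(1-\varepsilon/2)bm}\,b^{-m-1}\,e^{-2C_2m/\varepsilon}.$$

This exceeds $2^{(1-\varepsilon)n}$ if first $b$ and then $n$ are chosen sufficiently large. □

## 7 Concluding remarks

For the QAP and the semi-assignment problem with large groups, an error $\delta$ in the range of Theorem 5.2 reduces the exponent of the necessary matrix order by $\Theta(\sqrt\delta)$. This holds for the LP, SDP and DNN cones, and over all representations whose feasible region is independent of the costs. The DNN order is roughly the square root of the other two, because a DNN variable of order $k$ carries about $k^2/2$ inequalities.

Three questions remain open.

- The constants in front of $\sqrt\delta$ in the two bounds do not match.
- Theorem 5.1 gives no information for $q=2$, so the trade-off for binary quadratic problems is not settled here.
- The hard matrices $Q_g$ need not be Kronecker products. Our lower bound therefore does not apply to relaxations that are required to be accurate only for the Koopmans–Beckmann costs $B\otimes A$ considered in [10].
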